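# Triangular Metrics in Douglas-Rachford Splitting and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract**—Giselsson and Boyd bounded the linear rate of Douglas-Rachford splitting and ADMM for problems with one smooth and strongly convex term, and optimized the bound over the metric. When the other term is separable, they use diagonal metrics to keep its proximal step cheap. We extend their rate theorem to nonsymmetric metrics. This admits triangular metrics, which still need only one ordinary proximal step per block. We give the resulting rate in closed form. It is never worse than the rate of the best diagonal metric, and it can reduce the iteration count by an unbounded factor. With one extra weight per block, the algorithm comes arbitrarily close to the best dimension-free linear rate of any deterministic method that visits the blocks in the same cyclic order. We also show that the best diagonal metric is optimal among methods that treat the blocks in parallel, so momentum or adaptive step-sizes alone cannot give the improvement. For obstacle problems on grids, the iteration bound drops from the square root to the fourth root of the condition number.

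## I. INTRODUCTION

We study the problem

$$\text{minimize}\quad f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i(x_i),\tag{1}$$

where the $g_i$ are convex and the curvature of $f$ lies between positive definite matrices $H$ and $L$. Box-constrained quadratic programs from model predictive control, overdetermined lasso problems, and discretized obstacle problems have this form. Douglas-Rachford splitting [3] solves (1) by alternating proximal steps on $f$ and $g$. Applied to a dual problem, it becomes the alternating direction method of multipliers (ADMM) [4].

Linear convergence was first shown in [3]. For $\sigma$-strongly convex and $\beta$-smooth $f$, step-size $\gamma$, and relaxation $\alpha$, Giselsson and Boyd [1, Theorem 1], [2, Theorem 2] obtained the rate

$$|1-\alpha|+\alpha\max\Big(\frac{\gamma\beta-1}{\gamma\beta+1},\frac{1-\gamma\sigma}{1+\gamma\sigma}\Big).\tag{2}$$

They then optimized it over the diagonal metrics, which preserve the separability of $g$. The result is

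$$\rho_D=\frac{\sqrt{\kappa_D}-1}{\sqrt{\kappa_D}+1},\qquad \kappa_D=\min\{\kappa: L\preceq D\preceq\kappa H\text{ for some diagonal }D\}.\tag{3}$$

The bound (2) is tight [2]. Later work gives tight rates for other operator classes [5], [6] and an optimal method that uses gradients of $f$ [9]. The works [7], [8] improve the rate when $g$ is also smooth or strongly convex, and they return the rate of [2] when it is neither. The computation of optimal diagonal scalings is treated in [10], and scalings learned online in [11]. To our knowledge, (3) remains the best global rate for Douglas-Rachford splitting on (1) with one proximal step per $g_i$ and iteration.

In this paper, we go beyond (3) by giving up the symmetry of the metric. Theorem 1 extends (2) to nonsymmetric metrics. Theorem 2 shows that a lower triangular metric achieves

$$\rho_T=\frac{\sqrt{\kappa_T}-1}{\sqrt{\kappa_T}+1},\qquad \kappa_T=\max_{0\le m\le n}\lambda_{\max}(H^{-1}J_mLJ_m),\tag{4}$$

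where $J_m=\operatorname{diag}(I_m,-I_{n-m})$. It also shows that block weights give every rate above a number $\rho_\star$ defined by $n+1$ matrix inequalities. These rates satisfy

$$\rho_T^2\le\rho_\star\le\rho_T\le\rho_D .$$

Theorem 3 identifies $\rho_\star$ as the exact minimax rate of methods that query $g_1,\dots,g_n$ in turn, and $\rho_D$ as that of methods that query them simultaneously. In Section VI, we show that $\kappa_T\le\sqrt{32\kappa_D}$ for grid Laplacians, and we give a family with $\rho_T\le\sqrt2-1$ and $\rho_D\to1$. Section IV-C discusses related methods and the scope of the results.

### A. Notation

Throughout, $\mathcal K\neq\{0\}$ is a real Hilbert space and $x=(x_1,\dots,x_n)\in\mathcal K^n$. The case $\mathcal K=\mathbb R$ is componentwise separability, and the case $n=1$ puts no structure on $g$. The class of proper, closed, and convex functions on $\mathcal K$ is $\Gamma_0(\mathcal K)$.

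Real matrices act blockwise, $(Mx)_i=\sum_jM_{ij}x_j$, and $\|x\|_Q^2=\langle x,Qx\rangle$. A homogeneous quadratic inequality with matrix coefficients that holds for $\mathcal K=\mathbb R$ holds for every $\mathcal K$, by expansion in an orthonormal basis. We write $P_m=\operatorname{diag}(I_m,0)$, so that $J_m=2P_m-I$.

## II. FUNCTION AND MATRIX PROPERTIES

This section states the assumptions and two tools used in the analysis. The assumption on $f$ is the one under which metrics are selected in [1].

**Assumption 1:** The symmetric $n\times n$ matrices $H$ and $L$ satisfy $0\prec H\preceq L$, and:

(i) The function $f:\mathcal K^n\to\mathbb R$ is differentiable, and $r(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$ satisfies
$$\tfrac12\|y-x\|_H^2\le r(y,x)\le\tfrac12\|y-x\|_L^2\quad\text{for all }x,y.$$

(ii) Each $g_i$ belongs to $\Gamma_0(\mathcal K)$.

Under Assumption 1, $\nabla f$ is Lipschitz continuous. Problem (1) has a unique solution $x^\star$, characterized by $-\nabla f(x^\star)\in\partial g(x^\star)$.

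Let $Q_0=\frac12(L+H)$ and $B=(\frac12(L-H))^{1/2}$, and define

$$\Phi(c,d):=\tfrac14\|c+d\|_H^2-\tfrac14\|c-d\|_L^2=\langle c,Q_0d\rangle-\tfrac12\|Bc\|^2-\tfrac12\|Bd\|^2.\tag{5}$$

This form bounds gradient differences in every direction.

**Proposition 1:** Suppose that Assumption 1(i) holds. Then, for all $c,x,x'$,
$$\Phi(c,x-x')\le\langle c,\nabla f(x)-\nabla f(x')\rangle .$$
In particular, $\Phi(c,d)\le\langle c,Hd\rangle$.

*Proof.* Let $d=x-x'$, $y=\frac12(x+x'+c)$, and $y'=\frac12(x+x'-c)$. Then
$$\langle c,\nabla f(x)-\nabla f(x')\rangle=r(y,x')+r(y',x)-r(y,x)-r(y',x').$$
The first two remainders are each at least $\frac18\|c+d\|_H^2$. The last two are each at most $\frac18\|c-d\|_L^2$. For the final claim, take $f=\frac12\|\cdot\|_H^2$. □

The second tool is the band case of the completion theorem for chordal patterns.

**Proposition 2 ([18]):** Let $\Psi$ be a real symmetric matrix whose principal submatrices on $n$ consecutive indices are all positive semidefinite. Then some positive semidefinite matrix agrees with $\Psi$ in all positions $(i,j)$ with $|i-j|<n$.

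The completion is explicit. One fills in a diagonal at a time, and sets the missing corner of
$$\begin{bmatrix}*&b^T&?\\ b&C&c\\ ?&c^T&*\end{bmatrix}$$
to $b^TC^\dagger c$.

## III. REFLECTED OPERATORS

In this section, we introduce the operators from which the algorithm is built. They depend on a matrix $M\in\mathbb R^{n\times n}$, which we call the metric although it need not be symmetric. They also depend on weights $W=\operatorname{diag}(w_1,\dots,w_n)$ with $w_i>0$.

**Definition 1 (Admissible pairs):** Let $\rho\in(0,1)$. The pair $(W,M)$ is *$\rho$-admissible* if $WH+HW\succ0$ and

$$(\rho^{-1}-\rho)\langle Ma,b\rangle\le\Phi\big(W(\rho a+\rho^{-1}b),\,a+b\big)\quad\text{for all }a,b\in\mathbb R^n.\tag{6}$$

For $W=I$, we can replace $b$ by $\rho b$ and write (6) as

$$4\langle Ma,b\rangle\le\tau\|a+b\|_H^2-\tau^{-1}\|a-b\|_L^2,\qquad\tau=\frac{1+\rho}{1-\rho}.\tag{7}$$

**Proposition 3:** Suppose that Assumption 1 holds and that $(W,M)$ is $\rho$-admissible. Then $S:=M+M^T\succ0$. Moreover, $(M^T+W\nabla f)^{-1}$ and $(M+W\partial g)^{-1}$ are single-valued and defined on all of $\mathcal K^n$.

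*Proof.* Taking $b=-\rho a$ in (6) and using $\Phi(c,d)\le\langle c,Hd\rangle$ gives
$$(1-\rho^2)\langle Ma,a\rangle\ge(1-\rho)^2\langle Wa,Ha\rangle .$$
Hence $S\succ0$.

Taking $b=0$ and $a=x-x'$ in (6) and using Proposition 1 shows that $W\nabla f$ is monotone. It is continuous, hence maximal monotone. The operator $W\partial g$ is the subdifferential of $\sum_iw_ig_i(x_i)$, so it is also maximal monotone. Adding $M^T$ or $M$ gives a maximal and strongly monotone operator, and such an operator has a single-valued inverse with full domain [23]. □

**Definition 2 (Reflected operators):** For an admissible pair, let
$$R_f:=S(M^T+W\nabla f)^{-1}-\mathrm{Id},\qquad R_g:=S(M+W\partial g)^{-1}-\mathrm{Id}.$$

One operator uses $M$ and the other uses $M^T$. This lets both be measured in the same norm.

**Proposition 4:** Under the assumptions of Proposition 3, $R_g$ is nonexpansive and $R_f$ is $\rho$-Lipschitz continuous in the norm $\|\cdot\|_{S^{-1}}$.

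*Proof.* Let $z$ be the difference of two arguments of $R_g$, and let $d$ be the difference of their images under $(M+W\partial g)^{-1}$. Then $z=Md+v$ with $\langle d,v\rangle\ge0$. Since $\langle d,Sd\rangle=2\langle d,Md\rangle$,
$$\|Sd-z\|_{S^{-1}}^2=\|z\|_{S^{-1}}^2-2\langle d,v\rangle\le\|z\|_{S^{-1}}^2 .$$

For $R_f$, the corresponding differences satisfy $z=M^Td+Wu$, where $d=x-x'$ and $u=\nabla f(x)-\nabla f(x')$. Put $a=S^{-1}z$ and $b=S^{-1}(Sd-z)$. Then $d=a+b$ and $Wu=Ma-M^Tb$. By (6) and Proposition 1,
$$\begin{aligned}(\rho^{-1}-\rho)\langle Ma,b\rangle&\le\langle\rho a+\rho^{-1}b,\;Ma-M^Tb\rangle\\&=\tfrac{\rho}{2}\|a\|_S^2-\tfrac1{2\rho}\|b\|_S^2+(\rho^{-1}-\rho)\langle Ma,b\rangle .\end{aligned}$$
Thus $\|b\|_S\le\rho\|a\|_S$, that is, $\|Sd-z\|_{S^{-1}}\le\rho\|z\|_{S^{-1}}$. □

## IV. GENERALIZED DOUGLAS-RACHFORD SPLITTING

The algorithm is $z^{k+1}=((1-\alpha)\mathrm{Id}+\alpha R_gR_f)z^k$. Written out, it reads

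$$\begin{aligned}x^k&=(M^T+W\nabla f)^{-1}z^k,\\ y^k&=(M+W\partial g)^{-1}(Sx^k-z^k),\\ z^{k+1}&=z^k+\alpha S(y^k-x^k).\end{aligned}\tag{8}$$

**Theorem 1:** Suppose that Assumption 1 holds, that $(W,M)$ is $\rho$-admissible, and that $0<\alpha<2/(1+\rho)$. Let $z^\star=M^Tx^\star+W\nabla f(x^\star)$. Then (8) converges linearly, with
$$\|z^k-z^\star\|_{S^{-1}}\le(|1-\alpha|+\alpha\rho)^k\,\|z^0-z^\star\|_{S^{-1}}$$
and $\|x^k-x^\star\|_S\le(1+\rho)\|z^k-z^\star\|_{S^{-1}}$.

*Proof.* We have $R_fz^\star=Mx^\star-W\nabla f(x^\star)\in(M+W\partial g)x^\star$. Hence $R_gR_fz^\star=Sx^\star-R_fz^\star=z^\star$. By Proposition 4, $R_gR_f$ is $\rho$-Lipschitz continuous, and the triangle inequality gives the first bound. The second follows from $S(x^k-x^\star)=(z^k-z^\star)+(R_fz^k-R_fz^\star)$. □

For $W=I$ and symmetric $M$, we have $4\langle Ma,b\rangle=\|a+b\|_M^2-\|a-b\|_M^2$. Then (7) says that $\tau^{-1}L\preceq M\preceq\tau H$. With $n=1$, $H=\sigma$, $L=\beta$, and $M=1/\gamma$, Theorem 1 gives (2) for every $g\in\Gamma_0(\mathcal K)$. Optimizing over diagonal $M$ gives (3). In all cases the bound is smallest for $\alpha=1$.

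### A. Metric selection

If $M$ is lower triangular, the $y$-update is a forward substitution. With $v=Sx^k-z^k$, it reads

$$y_i^k=\operatorname{prox}_{(w_i/M_{ii})g_i}\Big(\frac{v_i-\sum_{j<i}M_{ij}y_j^k}{M_{ii}}\Big),\qquad i=1,\dots,n.\tag{9}$$

Here $M_{ii}>0$ because $S\succ0$. As with a diagonal metric, each $g_i$ is used once, through its ordinary proximal operator.

Next, we determine which rates are admissible for such metrics. For $m=0,\dots,n$, let
$$\begin{aligned}W_m&=W\big(\rho^{-1}P_m+\rho(I-P_m)\big),\\ C_m(W,\rho)&=(W_m+I)H(W_m+I)-(W_m-I)L(W_m-I).\end{aligned}$$
Then $\langle x,C_m(W,\rho)x\rangle=4\Phi(W_mx,x)$.

**Proposition 5:** Suppose that $\rho\in(0,1)$ and $WH+HW\succ0$. There is a lower triangular $M$ for which $(W,M)$ is $\rho$-admissible if and only if $C_m(W,\rho)\succeq0$ for $m=0,\dots,n$.

*Proof.* Let $\Psi(a,b)$ be the right-hand side of (6), viewed as a quadratic form in the ordered variables $a_1,\dots,a_n,b_1,\dots,b_n$. The groups of $n$ consecutive variables are
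$$(a_{m+1},\dots,a_n,b_1,\dots,b_m),\qquad m=0,\dots,n.$$
Restricting to such a group means taking $a=(I-P_m)x$ and $b=P_mx$. Then $\Psi(a,b)=\Phi(W_mx,x)$, and $\langle Ma,b\rangle=0$ for every lower triangular $M$. So (6) implies $C_m\succeq0$.

Conversely, suppose that all $C_m\succeq0$. Proposition 2 gives a positive semidefinite form $\hat\Psi$ that differs from $\Psi$ only in products of variables at least $n$ positions apart. These are the products $a_jb_i$ with $i\ge j$. Hence $\Psi-\hat\Psi=(\rho^{-1}-\rho)\langle Ma,b\rangle$ for a lower triangular $M$, and $\hat\Psi\ge0$ is (6). □

This leads us to define

$$\rho_\star:=\inf\{\rho\in(0,1):\text{some positive diagonal }W\text{ has }C_m(W,\rho)\succ0\text{ for }m=0,\dots,n\}.\tag{10}$$

**Theorem 2:** Suppose that Assumption 1 holds, and let $\alpha=1$.

(i) For every $\rho\in(0,1)$ with $\rho\ge\rho_T$, there is a lower triangular $M$ for which (8) with $W=I$ converges at least with rate $\rho$.

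(ii) For every $\rho\in(\rho_\star,1)$, there are weights $W$ and a lower triangular $M$ for which (8) converges at least with rate $\rho$.

(iii) We have $\rho_\star\le\rho_T\le\rho_D$.

The matrices $W$ and $M$ depend only on $H$, $L$, and $\rho$.

*Proof.* For $W=I$,
$$\rho\,W_m^{-1/2}C_m(I,\rho)W_m^{-1/2}=(1+\rho)^2H-(1-\rho)^2J_mLJ_m .$$
So all $C_m(I,\rho)$ are positive semidefinite exactly when $\rho\ge\rho_T$, and they are positive definite when $\rho>\rho_T$. This gives $\rho_\star\le\rho_T$, and (i) follows from Proposition 5 and Theorem 1.

For (ii), choose $\rho'<\rho$ and $W$ that are feasible in (10). For $x\ne0$, the condition with $m=0$ gives $0<\Phi(\rho'Wx,x)\le\rho'\langle Wx,Hx\rangle$. Thus $WH+HW\succ0$, and Proposition 5 and Theorem 1 apply.

Finally, if $D$ is diagonal and $L\preceq D\preceq\kappa H$, then $J_mLJ_m\preceq J_mDJ_m=D\preceq\kappa H$. Hence $\kappa_T\le\kappa_D$. □

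The metric in (i) is found from eigenvalue computations and one explicit completion. For fixed $\rho$, the conditions in (10) are linear matrix inequalities in $W$ after a Schur complement. Both computations can be done offline.

### B. Optimality of the rates

We now compare (8) with arbitrary deterministic methods. To obtain dimension-free statements, we take $\mathcal K=\ell^2$.

**Definition 3 (Queries and rounds):** A *$g_i$-query* specifies $\gamma>0$ and $z\in\mathcal K$, and returns $\operatorname{prox}_{\gamma g_i}(z)$. An *$f$-query* specifies $z\in\mathcal K^n$ and $G_1,G_2\in\mathbb R^{n\times n}$, and returns $x$ and $\nabla f(x)$ with
$$G_1x+G_2\nabla f(x)=z .$$
Any $G_1,G_2$ are allowed for which this equation has a unique solution for all $z$ and all $f$ satisfying Assumption 1(i). Each query also returns the function value at the returned point.

A *sequential round* queries $g_1,\dots,g_n,f$ one after another. A *parallel round* queries all $g_i$ simultaneously and then queries $f$.

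The $f$-queries include gradients, proximal steps in any $n\times n$ metric, and the $x$-update in (8). A method knows $H$ and $L$. Its queries and its output $\hat x$ may be arbitrary functions of the earlier answers.

Let $e_N^{\rm seq}$ be the infimum, over methods with $N$ sequential rounds, of the worst-case error $\|\hat x-x^\star\|$ over problems that satisfy Assumption 1 and $\|x^\star\|\le1$. Define $e_N^{\rm par}$ in the same way for parallel rounds.

**Theorem 3:** For all $0\prec H\preceq L$ and all $N\ge1$,
$$e_N^{\rm seq}\ge\rho_\star^N,\qquad e_N^{\rm par}\ge\rho_D^N .$$
Moreover,
$$\lim_{N\to\infty}(e_N^{\rm seq})^{1/N}=\rho_\star,\qquad\lim_{N\to\infty}(e_N^{\rm par})^{1/N}=\rho_D,\qquad\rho_T^2\le\rho_\star .$$

The proof is given in the Appendix. By the last inequality, the closed-form choice in Theorem 2(i) asymptotically needs at most twice as many rounds as the best sequential method.

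### C. Comparison to other methods

Douglas-Rachford splitting with diagonal metrics uses parallel rounds. So do its variants with unequal step-sizes [8] and accelerated proximal gradient methods such as [9]. This remains true if momentum, Anderson acceleration, or adaptively chosen diagonal metrics are added. By Theorem 3, none of these has a dimension-free worst-case rate below $\rho_D$ per round.

Nonsymmetric and block triangular resolvents appear in forward-backward-type methods [12], [13], [14], and triangular splittings are classical for complementarity problems [15]. Pairing $M$ with $M^T$ in a reflection is the idea behind power waves in circuit theory [24], and it is used for linear domain decomposition in [16]. For linear systems, the fourth-root behavior in Section VI-B is known from accelerated symmetric over-relaxation [17].

Proposition 5 is a relative of Arveson's distance formula [19], and the example in Section VI-C is modeled on the Helson-Szegő theorem [20]. The lower bounds use the chain and resisting-oracle techniques of [21], [22]. As in performance estimation [6], the hard problems are built from Gram matrices. What is new, to our knowledge, is the contraction condition (6), the rates (4) and (10), and the matching lower bounds for every pair $H,L$.

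The results have three limitations.

1. The gain comes from separability. For $n=1$ the two kinds of rounds coincide, so $\rho_\star=\rho_D$ and no improvement is possible.

2. Theorem 3 makes no claim about arbitrary methods when the blocks have a fixed small dimension. The improvement over [1], [2] does hold in every dimension. Indeed, as in [2, Theorem 3], the rate bound for a diagonal metric is attained by one of the problems where $f$ is $\frac12\|\cdot\|_H^2$ or $\frac12\|\cdot\|_L^2$ and $g$ is zero or the indicator function of the origin.

3. The sweep (9) is sequential, and the $x$-update is a strongly monotone equation rather than a minimization. For quadratic $f$ it is a linear system whose factorization can be cached, as in standard implementations.

**Remark 1:** For general $f$ and $W=I$, the $x$-update can be computed by iterating
$$(M^T+Q_0)x^+=z+Q_0x-\nabla f(x).$$
Let $\kappa_0=\lambda_{\max}(H^{-1}L)$ and $\theta=(\kappa_0-1)/(\kappa_0+1)$, so that $B^2\preceq\theta Q_0$. By (5) and Proposition 1, $Q_0-\nabla f$ is $\theta$-Lipschitz continuous from $\|\cdot\|_{Q_0}$ to $\|\cdot\|_{Q_0^{-1}}$. Since $S\succ0$, the inner iteration contracts by the factor $\theta$ in $\|\cdot\|_{Q_0}$, however large $\kappa_D$ is.

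## V. ADMM

In this section, we treat the problem

$$\text{minimize}\quad\varphi(p)+g(Ap),\qquad p\in\mathcal K^{n'}.\tag{11}$$

**Assumption 2:** The function $\varphi$ satisfies Assumption 1(i) with $n'\times n'$ matrices $0\prec\hat H\preceq\hat L$. The function $g$ is as in (1), with $g_i\in\Gamma_0(\mathcal K)$. The matrix $A\in\mathbb R^{n\times n'}$ has full row rank.

The dual problem is to minimize $\varphi^*(-A^T\mu)+\sum_ig_i^*(\mu_i)$. Applying (8) to it gives

$$\begin{aligned}&\nabla\varphi(p^k)+A^T\mu^k=0,\qquad M^T\mu^k-WAp^k=z^k,\\&\nu^k=(M+W\partial g^*)^{-1}(S\mu^k-z^k),\\&z^{k+1}=z^k+\alpha S(\nu^k-\mu^k).\end{aligned}\tag{12}$$

For $W=I$ and diagonal $M$, this is relaxed and preconditioned ADMM in its Douglas-Rachford form. For lower triangular $M$, the $\nu$-update needs one proximal step per $g_i$, by (9) and Moreau's identity.

**Corollary 1:** Suppose that Assumption 2 holds. Then Theorems 1 and 2 hold for (12) with
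$$H=A\hat L^{-1}A^T,\qquad L=A\hat H^{-1}A^T .$$
The iterates $p^k$ converge R-linearly to the solution of (11) with the same rate.

*Proof.* Conjugation exchanges strong convexity and smoothness [23, Theorem 18.15]. Applied in the inner products given by $\hat H$ and $\hat L$, this shows that $\varphi^*$ has curvature between $\hat L^{-1}$ and $\hat H^{-1}$. So the dual problem satisfies Assumption 1 with the stated matrices, and $H\succ0$ by the rank condition.

Let $\mu^\star$ be the dual solution and $p^\star=\nabla\varphi^*(-A^T\mu^\star)$. Then $\mu^\star\in\partial g(Ap^\star)$ and $\nabla\varphi(p^\star)+A^T\mu^\star=0$, so $p^\star$ solves (11). Since $p^k=\nabla\varphi^*(-A^T\mu^k)$ and $\nabla\varphi^*$ is Lipschitz continuous, the last claim follows. □

## VI. EXAMPLES

We quantify the gain on three families with $H=L=Q$. For $H=\sigma Q$ and $L=\beta Q$, both $\kappa_D$ and $\kappa_T$ are multiplied by $\beta/\sigma$, so their ratio is unchanged. The iteration bounds per digit of accuracy are of order $\sqrt{\kappa_D}$ and $\sqrt{\kappa_T}$.

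We use two facts. First, if $Q$ has unit diagonal, then every diagonal $D\succeq Q$ satisfies $D\succeq I$. Hence

$$\kappa_D\ge1/\lambda_{\min}(Q).\tag{13}$$

Second, let $c=\frac12(\tau+\tau^{-1})$. Then (7) says that $\|(M-cQ)a\|_{Q^{-1}}\le\sqrt{c^2-1}\,\|a\|_Q$ for all $a$. Equivalently,

$$M^TQ^{-1}M+Q\preceq c\,(M+M^T).\tag{14}$$

By Proposition 5 and the proof of Theorem 2, a lower triangular solution of (14) implies $\kappa_T\le\tau^2$.

### A. Penalties on differences

Let $(Ap)_i=p_{i+1}-p_i$ in (11), and let $\hat H$ and $\hat L$ be multiples of the identity. This covers one-dimensional total variation penalties, the group fused lasso, and rate constraints. The relevant matrix is $Q=AA^T=\operatorname{tridiag}(-1,2,-1)$.

Since $\lambda_{\min}(Q)\le\pi^2/(n+1)^2$, applying (13) to $Q/2$ gives $\kappa_D\ge2(n+1)^2/\pi^2$. On the other hand, for $0<m<n$,
$$x^TJ_mQJ_mx=x^TQx+4x_mx_{m+1}.$$
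Also $x_i^2\le(Q^{-1})_{ii}\,x^TQx$, where $(Q^{-1})_{ii}=i(n+1-i)/(n+1)\le(n+1)/4$. Hence $\kappa_T\le n+2$.

The iteration bound for ADMM thus drops from order $n$ to order $\sqrt n$. For $n=1000$, we have $\sqrt{\kappa_D}>450$ and $\sqrt{\kappa_T}<32$.

### B. Obstacle problems on grids

Let $Q=I-\frac12(V+V^T)\succ0$, where $V$ is strictly lower triangular and $\|V\|\le1$. The normalized Dirichlet Laplacian on any finite subset of $\mathbb Z^d$ has this form in lexicographic order, with $V$ the average of the $d$ coordinate shifts. Put
$$\varepsilon=\sqrt{2\lambda_{\min}(Q)},\qquad\tau^2=8/\varepsilon,\qquad M=\tau^{-1}\big((1+\varepsilon)I-V\big).$$

Since $(I-V)(I-V)^T\preceq2Q$, we have $\|Q^{-1/2}(I-V)\|\le\sqrt2$. Also $\|\varepsilon Q^{-1/2}\|=\sqrt2$. Therefore $M^TQ^{-1}M\preceq8\tau^{-2}I=\varepsilon I$, and
$$M^TQ^{-1}M+Q\preceq\varepsilon I+Q=\tfrac\tau2(M+M^T).$$
So (14) holds, and (13) gives $\kappa_T\le\tau^2\le\sqrt{32\kappa_D}$.

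The algorithm needs $O(\kappa_D^{1/4})$ iterations per digit, from every starting point and for arbitrary convex $g_i$. For the Laplacian, $M^T+Q$ has the sparsity pattern of $Q$, and the sweep (9) takes $O(nd)$ operations besides the proximal steps.

### C. A rate independent of the problem size

Let $V$ be the $n\times n$ lower shift matrix. Define $M_0=(I-V)^{1/2}$ by the binomial series, and let $Q=\frac12(M_0+M_0^T)$. This is a fractional difference matrix with unit diagonal.

The Toeplitz symbol $(1-e^{\mathrm it})^{1/2}$ of $M_0$ has argument in $[-\pi/4,\pi/4]$ and vanishes only at $t=0$. Hence $Q\succ0$, and $|\operatorname{Im}x^*M_0x|\le x^*Qx$ for all complex $x$. It follows that $Q^{-1/2}M_0Q^{-1/2}=I+K$ with $K$ skew-symmetric and $\|K\|\le1$. Thus $M_0^TQ^{-1}M_0\preceq2Q$.

The metric $M=M_0/\sqrt2$ then satisfies (14) with $c=\sqrt2$, that is, with $\tau=1+\sqrt2$. Hence $\rho_T\le\sqrt2-1$ for every $n$.

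In contrast, $\mathbf 1^TQ\mathbf 1$ is the coefficient of $t^{n-1}$ in $(1-t)^{-3/2}$. It equals $\prod_{j=1}^{n-1}\frac{2j+1}{2j}$, which is at most $\sqrt{2n-1}$. By (13), $\kappa_D\ge\sqrt{n/2}$, so $\rho_D\to1$ as $n\to\infty$.

## VII. CONCLUSIONS

We have extended the linear rate theorem of Giselsson and Boyd to nonsymmetric metrics and shown how to select a triangular metric for Douglas-Rachford splitting and ADMM. The number of proximal steps per iteration on the separable term is unchanged, while the number of iterations can fall by an unbounded factor. In the dimension-free setting, diagonal metrics give the optimal rate for parallel rounds, and weighted triangular metrics approach the optimal rate for sequential rounds. The ordering of the blocks was taken as given, and we have not addressed how to optimize it.

## REFERENCES

[1] P. Giselsson and S. Boyd. Metric selection in Douglas-Rachford splitting and ADMM. Preprint; earlier version of [2].

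[2] P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas-Rachford splitting and ADMM. *IEEE Trans. Automat. Control*, 62, 2017. Numbering as in arXiv:1410.8479.

[3] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16, 1979.

[4] D. Gabay. Applications of the method of multipliers to variational inequalities. In *Augmented Lagrangian Methods*. North-Holland, 1983.

[5] P. Giselsson. Tight global linear convergence rate bounds for Douglas-Rachford splitting. arXiv:1506.01556.

[6] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM J. Optim.*, 30, 2020.

[7] L. Briceño-Arias and F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman-Rachford splitting. arXiv:2601.12190.

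[8] L. Briceño-Arias, F. Roldán, and A. Taylor. Douglas-Rachford algorithm with relaxed resolvents: Convergence and tight linear rates. arXiv:2611.21377.

[9] M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, and A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929.

[10] Z. Qu, W. Gao, O. Hinder, Y. Ye, and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.

[11] W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732.

[12] P. Latafat and P. Patrinos. Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. arXiv:1602.08729.

[13] L. Briceño-Arias and D. Davis. Forward-backward-half forward algorithm for solving monotone inclusions. *SIAM J. Optim.*, 28, 2018.

[14] M. N. Bùi and P. L. Combettes. Warped proximal iterations for monotone inclusions. *J. Math. Anal. Appl.*, 491, 2020.

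[15] Z.-Q. Luo and P. Tseng. On the convergence of a matrix splitting algorithm for the symmetric linear complementarity problem. Report LIDS-P-1884, MIT, 1989.

[16] X. Claeys. Non-self adjoint impedance in generalized optimized Schwarz methods. *IMA J. Numer. Anal.*, 43, 2023.

[17] D. M. Young. *Iterative Solution of Large Linear Systems*. Academic Press, 1971.

[18] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58, 1984.

[19] W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.*, 20, 1975.

[20] H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.*, 51, 1960.

[21] A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8, 1992.

[22] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.

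[23] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[24] K. Kurokawa. Power waves and the scattering matrix. *IEEE Trans. Microwave Theory Tech.*, 13, 1965.

## APPENDIX: PROOF OF THEOREM 3

### A. Upper bounds

Let $(W,M)$ be $\rho$-admissible with $M$ lower triangular, and let $\alpha=1$. Use the first round to obtain $z^0=W\nabla f(0)$, for which $x^0=0$. Each later round computes $y^k$ by (9) and then $x^{k+1}$.

Since $\nabla f$ is $\|L\|$-Lipschitz continuous, Theorem 1 gives $\|x^{N-1}-x^\star\|\le C\rho^{N-1}\|x^\star\|$, where $C$ depends only on $W$, $M$, and $L$. If $M$ is diagonal, the rounds are parallel. Hence

$$\limsup_{N\to\infty}(e_N^{\rm seq})^{1/N}\le\rho_\star,\qquad\limsup_{N\to\infty}(e_N^{\rm par})^{1/N}\le\rho_D.\tag{15}$$

It remains to prove the three bounds
$$e_N^{\rm seq}\ge\rho_\star^N,\qquad e_N^{\rm par}\ge\rho_D^N,\qquad e_N^{\rm seq}\ge\rho_T^{2N}.$$
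Together with (15), they imply all claims. Each is trivial if its rate is zero, so we assume that the rate in question is positive.

### B. Reduction to nested subspaces

Number the steps of a method by $t=1,\dots,T$, counting simultaneous queries as one step.

**Proposition 6:** Consider a problem that satisfies Assumption 1, and finite-dimensional subspaces $\{0\}=F_0\subseteq\dots\subseteq F_T$ of $\mathcal K$. Suppose that every query allowed at step $t$ whose argument $z$ has its blocks in $F_{t-1}$ returns vectors with blocks in $F_t$. Then, for every method, there is a problem satisfying Assumption 1, with a solution of norm $\|x^\star\|$, on which the error is at least $\operatorname{dist}(x^\star,F_T^n)$.

*Proof.* For a linear isometry $U:\mathcal K\to\mathcal K$, applied blockwise, let $\Pi=\mathrm{Id}-UU^*$ and
$$f_U(x)=f(U^*x)+\tfrac12\|\Pi x\|_H^2,\qquad g_{i,U}=g_i\circ U^* .$$
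This problem satisfies Assumption 1 and has solution $Ux^\star$. A query with argument $z$ splits into the same query to the original problem with argument $U^*z$, and a part determined by $\Pi z$ and the query parameters.

We construct $U$ while the method runs. Suppose that $U$ is defined on $F_{t-1}$ when the queries of step $t$ are made. Map $F_t\ominus F_{t-1}$ isometrically into the orthogonal complement of $UF_{t-1}$ and of the blocks of all query arguments so far. After the last step, extend $U$ to $F_T^\perp$ by the same rule, making the image orthogonal also to the blocks of $\hat x$. Each extension is possible because it has only finitely many orthogonality constraints.

For the final $U$, an argument $z$ of step $t$ is orthogonal to $U(F_{t-1}^\perp)$. So the blocks of $U^*z$ lie in $F_{t-1}$, and $U^*z$ and $\Pi z$ are determined by $U|_{F_{t-1}}$. By the hypothesis, the answer is determined by $U|_{F_t}$. The construction is therefore consistent.

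Finally, $U^*\hat x\in F_T^n$, so $\|\hat x-Ux^\star\|\ge\|U^*\hat x-x^\star\|\ge\operatorname{dist}(x^\star,F_T^n)$. □

### C. The bound $e_N^{\rm seq}\ge\rho_\star^N$

*Separation.* Let $\rho=\rho_\star$. For $\zeta=(\xi,\omega)$, where $\xi$ and $\omega$ have $n$ blocks each, define
$$q_0(\zeta)=\tfrac12\|\omega\|^2-\tfrac12\|B\xi\|^2,\qquad q_i(\zeta)=\langle\xi_i,(Q_0\xi+B\omega)_i\rangle,\quad i=1,\dots,n.$$
For $w=(w_0,\dots,w_n)\ge0$ and $m=0,\dots,n$, consider the quadratic forms on $\mathbb R^{2n}$
$$E_m^w=w_0q_0+\rho^{-1}\sum_{1\le i\le m}w_iq_i+\rho\sum_{i>m}w_iq_i .$$
If $w_0=1$, then (5) gives
$$E_m^w(\zeta)=\Phi(W_m\xi,\xi)+\tfrac12\|\omega+BW_m\xi\|^2 .$$
In that case $E_m^w$ is positive definite exactly when $C_m(W,\rho)\succ0$.

The set in (10) is open, so it does not contain its infimum. Consequently, no $w\ge0$ makes all $E_m^w$ positive definite: such a $w$ could be perturbed to have positive entries and then scaled to $w_0=1$.

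Separate the convex cone $\{(E_m^w)_m:w\ge0\}$ from the open cone of positive definite tuples. This gives matrices $Z_m\succeq0$, not all zero, with $\sum_m\operatorname{tr}(Z_mE_m^w)\le0$ for all $w\ge0$. Write $Z_m$ as the Gram matrix of the $2n$ blocks of $\zeta^m=(\xi^m,\omega^m)$, each block in $\mathbb R^{2n}$. Taking $w$ to be the unit vectors gives

$$\sum_{m=0}^nq_0(\zeta^m)\le0,\qquad\sum_{m\ge i}q_i(\zeta^m)+\rho^2\sum_{m<i}q_i(\zeta^m)\le0\quad(i=1,\dots,n).\tag{16}$$

By the first inequality, the $\xi^m$ are not all zero.

*The solution.* Write $\mathcal K$ as the orthogonal sum of copies $\mathcal K_{j,m}$ of $\mathbb R^{2n}$, for $j\ge0$ and $0\le m\le n$, listed in lexicographic order. Let $F_t$ be the sum of the first $t$ copies. Let $(x^\star,\omega^\star)$ have component $\rho^j\zeta^m$ in $\mathcal K_{j,m}$, and put $u^\star=Q_0x^\star+B\omega^\star$. After a common scaling of the $\zeta^m$, we have $\|x^\star\|=1$.

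*The function $f$.* Let $\mathcal K_j=\bigoplus_m\mathcal K_{j,m}$. By (16), the component of $\omega^\star$ in $\mathcal K_j^n$ is no longer than that of $Bx^\star$. So some self-adjoint operator $\Delta_j$ on $\mathcal K_j^n$ with $\|\Delta_j\|\le1$ maps the latter to the former. A multiple of a reflection or of the identity will do. Let
$$\Delta=\bigoplus_j\Delta_j,\qquad Q=Q_0+B\Delta B,\qquad f(x)=\tfrac12\langle x,Qx\rangle .$$
Then $H\preceq Q\preceq L$ and $\nabla f(x^\star)=u^\star$.

*The functions $g_i$.* Fix $i$, and regroup the copies as
$$\mathcal G_0=\bigoplus_{m<i}\mathcal K_{0,m},\qquad\mathcal G_j=\bigoplus_{m\ge i}\mathcal K_{j-1,m}\oplus\bigoplus_{m<i}\mathcal K_{j,m}\quad(j\ge1).$$
Let $a_j$ and $v_j$ be the components of $x_i^\star$ and $-u_i^\star$ in $\mathcal G_j$. By (16), $\langle a_j,v_j\rangle\ge0$ for $j\ge1$. Define
$$g_i(y)=\langle v_0,y\rangle+\sum_{j\ge1}\max\{0,\langle v_j,y-a_j\rangle\}.$$
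Each term with $j\ge1$ is nonnegative, vanishes at $y=0$, and depends only on the component of $y$ in $\mathcal G_j$. In particular, $g_i\in\Gamma_0(\mathcal K)$. The $j$th term has subgradient $v_j$ at $x_i^\star$, so $-u_i^\star\in\partial g_i(x_i^\star)$. Hence $x^\star$ solves (1).

*The queries.* Number the rounds by $j=0,\dots,N-1$. The query to $g_i$ in round $j$ is step $t=j(n+1)+i$, and $F_t=\mathcal G_0\oplus\dots\oplus\mathcal G_j$. The later terms of $g_i$ are minimized at zero, so $\operatorname{prox}_{\gamma g_i}$ maps $F_t$ into itself.

The query to $f$ is step $t=(j+1)(n+1)$, and $F_t=\mathcal K_0\oplus\dots\oplus\mathcal K_j$. The projection onto $F_t^n$ commutes with $Q$, $G_1$, and $G_2$. By uniqueness of the solution, an argument in $F_t^n$ is answered in $F_t^n$.

Proposition 6 now applies with $T=N(n+1)$, and $\operatorname{dist}(x^\star,F_T^n)=\rho^N$.

### D. The bounds $e_N^{\rm par}\ge\rho_D^N$ and $e_N^{\rm seq}\ge\rho_T^{2N}$

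*A common construction.* Let $\tau>1$ and $\rho=(\tau-1)/(\tau+1)$. Suppose that $s,h\in\mathbb R^n$, with $s\ne0$, and unit vectors $\eta_i,\eta_i'\in\mathbb R^n$ satisfy

$$\sum_lL_{il}s_l\eta_l=\tau^2h_i\eta_i,\qquad\sum_lH_{il}s_l\eta_l'=h_i\eta_i',\qquad i=1,\dots,n.\tag{17}$$

Write $\mathcal K=\bigoplus_{j\ge0}\mathcal K_j$ with $\mathcal K_j=\mathbb R^n\oplus\mathbb R^n$, and let $\mathcal K_{<j}=\bigoplus_{l<j}\mathcal K_l$. Let $f$ be the quadratic form whose Hessian acts as $L$ on all the first summands and as $H$ on all the second summands. It satisfies Assumption 1(i). As in Appendix C, $f$-queries preserve each $\mathcal K_{<j}^n$.

Let $p_{i,j}^\pm=(\pm\eta_i,\eta_i')\in\mathcal K_j$. For fixed $i$, these vectors are mutually orthogonal. So are the vectors
$$b_{i,j}=p_{i,j}^--p_{i,j+1}^+,\qquad j\ge0.$$
Let $\mathcal V_i$ be the orthogonal complement of the $b_{i,j}$, and let $c_i=\frac12\tau(\tau+1)h_i$. Define $g_i(y)=-c_i\langle p_{i,0}^+,y\rangle$ for $y\in\mathcal V_i$, and $g_i(y)=\infty$ otherwise.

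Let $x_i^\star$ have component $\rho^js_i(\eta_i,\tau\eta_i')$ in $\mathcal K_j$, and scale $(s,h)$ so that $\|x^\star\|=1$. Since $\tau-1=\rho(\tau+1)$, we have $x_i^\star\in\mathcal V_i$. By (17),
$$\nabla f(x^\star)_i=c_i\sum_{j\ge0}\rho^j(p_{i,j}^+-\rho\,p_{i,j}^-)=c_i\Big(p_{i,0}^+-\sum_{j\ge0}\rho^{j+1}b_{i,j}\Big).$$
Hence $-\nabla f(x^\star)_i\in\partial g_i(x_i^\star)$, and $x^\star$ solves (1). Also $\operatorname{dist}(x^\star,\mathcal K_{<j}^n)=\rho^j$.

The point $\operatorname{prox}_{\gamma g_i}(z)$ is the projection of $z+\gamma c_ip_{i,0}^+$ onto $\mathcal V_i$. The subspace

$$\mathcal K_{<j}+\mathbb R\,p_{i,j}^+\tag{18}$$

contains $p_{i,0}^+$ and the $b_{i,l}$ with $l<j$, and it is orthogonal to the remaining $b_{i,l}$. It is therefore invariant under $\operatorname{prox}_{\gamma g_i}$.

*Parallel rounds.* Let $\tau^2=\kappa_D$, and let $D$ attain the minimum in (3). No diagonal $D'$ satisfies $L\prec D'\prec\kappa_DH$. By separation, there are $X,Y\succeq0$, not both zero, with
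$$\operatorname{tr}\big(X(D'-L)\big)+\operatorname{tr}\big(Y(\kappa_DH-D')\big)\le0\quad\text{for all diagonal }D'.$$
This forces $X_{ii}=Y_{ii}=:s_i^2$, and so $s\ne0$. For $D'=D$, both traces are nonnegative, so both vanish.

Write $X$ and $Y$ as the Gram matrices of $(s_i\eta_i)_i$ and $(s_i\eta_i')_i$, with unit vectors $\eta_i,\eta_i'$. The vanishing traces show that $D-L$ annihilates the first tuple and $\kappa_DH-D$ annihilates the second. This is (17) with $h_i=D_{ii}s_i/\kappa_D$.

By (18), a parallel round that starts in $\mathcal K_{<j}$ ends in $\mathcal K_{<j+1}$. Proposition 6 gives $e_N^{\rm par}\ge\rho_D^N$.

*Sequential rounds.* Let $\tau^2=\kappa_T$. Choose $m$ and $s\ne0$ with $J_mLJ_ms=\kappa_THs$, and fix a unit vector $\eta$. Then (17) holds with $h=Hs$, $\eta_i=(J_m)_{ii}\eta$, and $\eta_i'=\eta$.

The subspace (18) is now the same for all $i\le m$, and the same for all $i>m$. Consider a sequential round that starts in $\mathcal K_{<j}$. The queries to $g_1,\dots,g_m$ stay in their common subspace (18), which lies in $\mathcal K_{<j+1}$. The queries to $g_{m+1},\dots,g_n$ stay in their common subspace with index $j+1$, which lies in $\mathcal K_{<j+2}$. The $f$-query stays in $\mathcal K_{<j+2}$.

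Proposition 6 gives $e_N^{\rm seq}\ge\rho_T^{2N}$, which completes the proof of Theorem 3. □
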